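# Stable Linear Time-Invariant Controllers Are Universal for Quantum Plants with Two-Level Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies singular limits of general linear quantum systems that control a finite-dimensional plant through two-level ports. We show that every finite-dimensional Markovian controller, however nonlinear, is such a limit. The approximating controllers are stable, time-invariant and physically realizable, and use only vacuum inputs and one constant drive. Their order and coupling strengths are unrestricted. The approximation holds after an arbitrarily short initial layer, and it is uniform over an infinite horizon if the target closed loop forgets its initial state. Consequently, if the uncontrolled plant relaxes to a unique state, linear controllers approach the best long-run average cost of any causal quantum strategy.

## I. Introduction

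In coherent feedback, one quantum system is controlled by coupling it to another. Most of the design theory concerns linear controllers, which are built from oscillators and whose physical realizability is an algebraic condition [1]. Many plants of interest, however, are atoms or qubits. For these plants it is natural to ask how much is lost by using only linear controllers.

The answer depends on what linear systems become as their internal dynamics are made fast. Vuglar and Petersen [2] singularly perturbed the Hamiltonian and coupling of a linear system involving both annihilation and creation operators. They found that the reduced model is physically realizable up to a static Bogoliubov component in the sense of [3]. At the level of transfer functions, this limit adds little. Fast oscillators attached to a nonlinear slow system are eliminated in [4]–[6]. These results also use two time scales, and the eliminated oscillators leave no memory behind.

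Universal behavior is known when further resources are supplied. A qubit under time-dependent control and measurement is generically a universal interface [7], and timed sideband pulses give universal logic with two-level ions [8]. An atom in front of a mirror approximates classical fading-memory maps when its output is processed by a polynomial readout [9]. In open systems theory, oscillator baths have been fitted to the relaxation rates caused by spin baths [10]. None of these results shows that a stable time-invariant linear system can replace an arbitrary controller, least of all in steady state.

Here we allow a hierarchy of time scales and obtain two results for finite-dimensional plants with two-level ports. First, linear controllers with a constant drive approximate every finite-level Markovian controller after a short initial layer. They do so for all later times if the target loop forgets its initial state. Their transfer functions meanwhile tend to zero on every bounded band, so a reduction of the kind in [2] would discard all their dynamics. Second, for plants that relax when left alone, linear controllers are optimal in the long run among all causal strategies. Both results assert existence and make no claim of efficiency.

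The main difficulty is the infinite horizon. A stable linear controller forgets its initial state, so it cannot store a pulse sequence, and its stationary fluctuations are Gaussian. The central new step, Lemma 5, shows that stationary Gaussian noise can nevertheless drive a qubit along a prescribed periodic motion in which only the phase is random. The proof also uses three known tools: Lie bracket averaging [11], composite pulses [8], and pairs of oscillators with opposite frequencies [12].

Section II sets out the model and some standard estimates. Section III states and proves the two results. Section IV gives an example, and Section V concludes.

## II. Quantum System Model

An asterisk denotes the adjoint, $\|\cdot\|_1$ is the trace norm, and $\|\cdot\|_\diamond$ is the diamond norm. Distances between states are in trace norm. We write $\mathcal D[a]\rho=a\rho a^*-\frac12\{a^*a,\rho\}$.

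**Definition 1.** A *plant with $q$ two-level ports* has Hilbert space $(\mathbb C^2)^{\otimes q}\otimes\mathfrak r$, with $\mathfrak r$ finite-dimensional, and an arbitrary Lindblad generator $\mathcal P$. Controllers act only on the $q$ qubits.

Port $p$ has lowering operator $\sigma_p=|g\rangle\langle e|$ and Pauli matrices $X_p=\sigma_p+\sigma_p^*$, $Y_p$ and $Z_p=[\sigma_p^*,\sigma_p]$. Put $Z=Z_1\cdots Z_q$ and $\mathcal Z\rho=Z\rho Z$. Let $V$ be the real span of all the $X_p$ and $Y_p$.

**Definition 2.** A *linear controller* consists of finitely many modes $a_j$, initially in vacuum, with detunings $\omega_j\in\mathbb R$, damping rates $\kappa_j>0$ and independent vacuum inputs $u_j$. It is coupled to the plant by the Hamiltonian

$$
mX_1+\sum_p(\sigma_p^*L_p+\sigma_pL_p^*),\qquad L_p=\sum_j(\alpha_{pj}a_j+\beta_{pj}a_j^*), \tag{1}
$$

where $m\in\mathbb R$ is a constant drive. The resulting plant state is denoted by $\rho_{\rm lin}(t)$.

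The modes obey

$$
\mathrm da_j=-\left(i\omega_j+\tfrac{\kappa_j}{2}\right)a_j\,\mathrm dt-i\sum_p(\bar\alpha_{pj}\sigma_p+\beta_{pj}\sigma_p^*)\,\mathrm dt-\sqrt{\kappa_j}\,\mathrm du_j .
$$

The controller is thus a Hurwitz stable, physically realizable bank of cavities. Let $\Gamma(s)$ be its doubled-up transfer function from $(\sigma,u)$ to $L$.

**Remark 1.** The coupling in (1) can be realized by field feedback. Couple port $p$ to a travelling field through $\sigma_p$. Pass the output through a controller channel with scattering coefficient $-1$ and coupling operator $2iL_p$, and return it to the port. The network rules of [13] give exactly $\sigma_p^*L_p+\sigma_pL_p^*$.

**Definition 3.** A *finite-level controller* is a finite-dimensional system $\mathfrak c$ with a fixed pure initial state, together with an arbitrary Lindblad generator $\mathcal C$ on the ports and $\mathfrak c$. The plant state under $\mathcal P+\mathcal C$ is denoted by $\rho(t)$. For $T>0$, set

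$$
\mathcal S=\{\operatorname{tr}_{\mathfrak c}e^{T(\mathcal P+\mathcal C)}\varrho:\ \varrho\text{ a joint state}\},\qquad d(T)=\operatorname{diam}\mathcal S .
$$

The loop *forgets its initial state* if $d(T)\to0$ as $T\to\infty$.

This class includes nonlinear coherent controllers and Markovian measurement feedback with finite memory. The set $\mathcal S$ is convex and contains $\rho(t)$ for all $t\ge T$.

**Lemma 1.**

(a) Let $\mathcal A(t)$ and $\mathcal B(t)$ generate contractive evolutions on a finite-dimensional space, and let their norms be at most $c$. On $[0,T]$ their propagators differ by at most

$$
(1+2cT)\sup_{t\le T}\Big\|\int_0^t(\mathcal A-\mathcal B)\Big\|.
$$

(b) Let a plant and finitely many modes have the generator

$$
\mathcal G(t)+\sum_j\Big(\kappa_j\mathcal D[a_j]-i[B_j(t)a_j^*+B_j(t)^*a_j,\,\cdot\,]\Big),
$$

where the Lindblad generator $\mathcal G(t)$ and the operators $B_j(t)$ act on the plant. The error on $[0,T]$ caused by truncating the total photon number at $n_1$ tends to zero as $n_1\to\infty$. The rate depends only on $T$, the number of modes, and bounds on $\|B_j\|$ and on the initial mean photon numbers.

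(c) In the setting of (b), the mean photon numbers $E_j$ satisfy

$$
\sqrt{E_j(t)}\le e^{-\kappa_jt/2}\sqrt{E_j(0)}+\int_0^te^{-\kappa_j(t-s)/2}\|B_j(s)\|\,\mathrm ds .
$$

*Proof.* For (a), integrate Duhamel's formula by parts, as in [14].

For (b), the initial state is within $O(n_0^{-1/2})$ of a state with at most $n_0$ photons. Expand the evolution of that state in powers of the commutator. The rest of the generator gives contractions that do not raise the photon number. The $k$th term therefore has norm at most $(cT)^k\sqrt{(n_0+k)!}/k!$, which is summable. Truncation does not affect the terms with $k\le n_1-n_0$. Let $n_1\to\infty$ and then $n_0\to\infty$.

For (c), the truncated dynamics satisfy $\dot E_j\le-\kappa_jE_j+2\|B_j\|\sqrt{E_j}$. Integrate, and pass to the limit by lower semicontinuity. ∎

## III. Main Result

### A. Universality of Linear Controllers

**Theorem 1.** Fix a finite-level controller, numbers $\ell,T>0$, and $0<\varepsilon<\min(1,T)$. There is a linear controller such that, for every plant with $q$ two-level ports and $\|\mathcal P\|_\diamond\le\ell$, and for every initial plant state,

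$$
\|\rho_{\rm lin}(t)-\rho(t)\|_1\le
\begin{cases}
\varepsilon, & \varepsilon\le t\le T,\\
\varepsilon+d(T), & t>T.
\end{cases} \tag{2}
$$

It can be chosen so that $\|\Gamma(i\omega)\|\le\varepsilon$ for $|\omega|\le1/\varepsilon$.

**Remark 2.** The linear controller depends on the plant only through $q$ and $\ell$. Since $\mathfrak r$ may contain a reference system, the first bound holds in diamond norm. If the target loop forgets its initial state, then $\sup_{t\ge\varepsilon}\|\rho_{\rm lin}(t)-\rho(t)\|_1$ can be made arbitrarily small.

**Remark 3.** Neither the drive nor the second quadrature of the ports can be dropped. Take $\mathcal P=0$. If $m=0$, conservation of total parity makes the reduced dynamics commute with $\mathcal Z$. If $L_p=L_p^*$, then $X_p$ is conserved.

The proof uses four lemmas. Lemma 2 replaces the target by a periodically applied channel, and Lemma 3 builds that channel from pulses. Lemmas 4 and 5 produce the pulse timing from noise.

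A *sampled controller* has $r$ memory qubits, a drive $m$, a period $\tau\le1$, and a channel $\Phi$ on the ports and memory. The plant evolves under $\mathcal P_m=\mathcal P-i[mX_1,\cdot\,]$, and $\Phi$ is applied at ticks spaced $\tau$ apart. The memory state $|0\cdots0\rangle$ is called *blank*. The noise will implement $\Phi$ and $\mathcal Z\Phi\mathcal Z$ equally often, so both must work.

**Lemma 2.** For each $\eta\in(0,1)$ there is a sampled controller with the following properties. They hold for every plant with $\|\mathcal P\|_\diamond\le\ell$, for every offset of the ticks, and with either $\Phi$ or $\mathcal Z\Phi\mathcal Z$.

(a) If the memory starts blank, the plant state is within $\eta$ of $\rho(t)$ for $\eta\le t\le T+1$.

(b) From any joint initial state, the plant state at time $T+1$ is within $\eta$ of $\mathcal S$.

*Proof.* Put $\mathcal C_1=\mathcal C$ and $\mathcal C_{-1}=\mathcal{ZCZ}$. Conjugation by $Z$ turns $(\mathcal Z\Phi\mathcal Z,m,\mathcal P)$ into $(\Phi,-m,\mathcal{ZPZ})$. It therefore suffices to find $\Phi$ that reproduces $\mathcal C_{s_0}$ when the drive is $s_0m$, for both $s_0=\pm1$. We let the controller measure $s_0$.

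Take a large integer $n$, and set $\tau=n^{-3}$ and $m=\pi n^2/4$. The memory holds $\mathfrak c$, a spare qubit, and a classical register containing a sign $s$ and a program counter. At each tick, $\Phi$ resets unused memory states to blank, measures the register, and continues one of two routines.

- *Test.* Move the state of port 1 to the spare qubit and set the port to $|g\rangle$. After $n$ ticks, measure the port in the orthonormal basis $e^{-is\pi X_1/4}|g\rangle$, $s=\pm1$. Record $s$, restore the port from the spare qubit, and switch to work.
- *Work.* At each tick apply the unitary $e^{ism\tau X_1}$ and then $e^{\tau\mathcal C_s}$. With probability $n^{-2}$, begin a new test at that same tick.

The blank state encodes the initial state of $\mathfrak c$ and an instruction to begin a test.

Condition on the schedule of tests, whose transition probabilities do not depend on the plant. A test lasts $n\tau=n^{-2}$, and $mn\tau=\pi/4$. It is therefore within $O(n^{-2})$, in diamond norm, of recording $s=s_0$ and leaving the plant and $\mathfrak c$ unchanged. With $s=s_0$, a work step together with the preceding interval equals

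$$
e^{\tau(\mathcal P+\mathcal C_{s_0})}+O(m\tau^2),\qquad m\tau^2=O(n^{-4}).
$$

Up to time $T+1$ there are $O(n^3)$ work steps and, on average, $O(n)$ tests. The incomplete intervals at the two ends cost $O(m\tau)=O(1/n)$. A given time $t\ge\eta$ falls inside a test with probability $O(1/n)$. The total error is $O(1/n)$, which proves (a).

From any memory state, a new test begins before time 1 with probability $1-O(e^{-n/2})$. Apply the same estimate from the first such moment. At least time $T$ remains, and $\mathcal S$ is convex, so (b) follows. ∎

A *pulse* of angle $\vartheta\ge0$ is a unitary

$$
\exp\big(-i\vartheta\,(Q^*\sigma_pQ\,a_j^*+Q^*\sigma_p^*Q\,a_j)\big), \tag{3}
$$

where $Q\in SU(2)$ acts on port $p$. We regard each mode as a qubit through its states $|0\rangle$ and $|1\rangle$. The next lemma is a variant of the construction in [8].

**Lemma 3.** Every unitary on the ports and a finite nonempty set of mode qubits is, up to a phase, the restriction of a finite product of pulses.

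*Proof.* Consider one port and one mode, and the three subspaces spanned by

$$
\{|g0\rangle\},\qquad\{|e0\rangle,|g1\rangle\},\qquad\{|e1\rangle,|g2\rangle\}.
$$

For diagonal $Q$, the generators in (3) act on them as $0\oplus B\oplus\sqrt2B$, where $B=X\cos\varphi+Y\sin\varphi$ and $\varphi$ is arbitrary. Double commutators give $0\oplus B\oplus2\sqrt2B$. The generated Lie algebra is thus $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. Hence every $1\oplus W\oplus(\pm I)$ with $W\in SU(2)$ is a finite product of pulses.

These gates preserve the two-qubit subspace. Up to phases they include the controlled-$Z$ gate, the gate $Z_p\otimes(-1)^{a_j^*a_j}$, and a swap followed by $Z_p$. The set of pulses is invariant under conjugation by port rotations. Multiplying two conjugates of the second gate therefore gives every rotation of the port.

We now have swaps, controlled-$Z$ gates and all one-qubit gates. These generate every unitary exactly [15]. ∎

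Next we need a third-order averaging formula, known in control theory [11] and Floquet theory [16].

**Lemma 4.** Let $H_0(t)$ be continuous and Hermitian. Let $(\mu_j,B_j)$ be a finite family of nonzero real numbers and $C^1$ matrix functions, invariant under $(\mu,B)\mapsto(-\mu,B^*)$. Suppose that $[B_j,B_k]=0$ whenever $\mu_j+\mu_k=0$. As $\Omega\to\infty$, the propagator of

$$
H_0+H_1,\qquad H_1=\Omega^{2/3}\sum_je^{i\Omega\mu_jt}B_j(t),
$$

converges uniformly on bounded intervals to that of

$$
H_0+\frac13\sum_{\mu_j+\mu_k+\mu_l=0}\frac{[B_j,[B_k,B_l]]}{\mu_j\mu_k}. \tag{4}
$$

*Proof.* Let $W=\Omega^{-1/3}\sum_je^{i\Omega\mu_jt}B_j/(i\mu_j)$. This is Hermitian, and $\dot W=H_1+O(\Omega^{-1/3})$. Multiplying the propagator on the left by $e^{iW}=I+O(\Omega^{-1/3})$ changes the Hamiltonian to

$$
H_0+\tfrac i2[W,H_1]-\tfrac13[W,[W,H_1]]+O(\Omega^{-1/3}).
$$

Discard the remainder by Duhamel's formula. What is left differs from (4) by oscillating terms of size $O(\Omega^{1/3})$ whose integrals are $O(\Omega^{-2/3})$. Lemma 1(a) bounds the error by $O(\Omega^{-1/3})$. ∎

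For $B\in V$, the *tone* $(z,\nu,B)$ is the Hamiltonian $(ze^{i\nu t}+\bar ze^{-i\nu t})B$. Consider three tones with amplitudes $\Omega^{2/3}y_i$, frequencies $\Omega\mu_i+\nu_i$ and directions $B_0,B,B$, where $\mu_1+\mu_2+\mu_3=0$. Summing (4) over the six orderings shows that this triple and its conjugate contribute the tone

$$
\Big(y_1y_2y_3,\ \nu_1+\nu_2+\nu_3,\ \frac{[B,[B,B_0]]}{\mu_2\mu_3}\Big). \tag{5}
$$

**Lemma 5 (Gaussian clock).** Let $R:\mathbb R\to SU(2)^{\otimes q}$ be piecewise continuous, and suppose that for some $P>0$,

$$
R(-t)=R(t),\qquad R(t+P)=ZR(t)Z. \tag{6}
$$

For all $T',\eta'>0$ there are finitely many $D_j\in V$, independent centered stationary Gaussian processes $x_j$ with covariances $2e^{-\kappa|t|/2}\cos\omega_jt$, and a random variable $\theta$ uniform on $[0,2P)$, with the following property. The propagator $U$ of $\xi(t)=\sum_jx_j(t)D_j$ satisfies

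$$
\mathbb E\,\|U(t)-R(t+\theta)R(\theta)^*\|\le\eta',\qquad 0\le t\le T'. \tag{7}
$$

The $|\omega_j|$ can be taken arbitrarily large, and then $\kappa>0$ arbitrarily small.

*Proof.* We make finitely many approximations. Since propagators are unitary, convergence in probability suffices for each.

*Step 1: a cosine series.* On $[0,P/2]$, approximate $R$ in $L^1$ by a step function equal to $I$ near both ends. Perform each jump quickly and smoothly by rotations about the $X_p$ and $Y_p$ axes, and extend the path by (6). As $\theta$ is uniform, we may replace $R$ in (7) by this path.

Now $h=i\dot RR^*$ is smooth and $V$-valued, and $R(t+\theta)R(\theta)^*$ is the propagator of $h(t+\theta)$. By (6), $h(-t)=h(t+P)=-h(t)$. With $\delta=\pi/P$, it follows that

$$
h(t+P/2)=\sum_{n\ge1\text{ odd}}h_n\cos n\delta t,\qquad h_n\in V.
$$

*Step 2: polynomial amplitudes.* Let $z_1,z_2,z_3$ be independent standard complex Gaussians. Put $\zeta=z_1z_2z_3$ and $\theta=P/2+(\arg\zeta)/\delta \bmod 2P$. Then $h(t+\theta)$ is the sum of the tones $(\zeta^n|\zeta|^{-n},n\delta,h_n/2)$.

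Truncate this series. On a large annulus, approximate $|\zeta|^{-n}$ by a real polynomial in $|\zeta|^2$ without constant term. The amplitudes become monomials $\zeta^k\bar\zeta^l$ with $k,l\ge1$ and $k+l$ odd.

Next replace each tone by an average of many copies, multiplying each copy by an independent factor of mean one. By the law of large numbers, it suffices to approximate a finite sum of terms

$$
\big(\zeta^k\bar\zeta^l\,|w_1\cdots w_N|^2,\ (k-l)\delta,\ cD\big),\qquad N=3(k+l). \tag{8}
$$

Here $c\ne0$ is real, $D$ is some $X_p$ or $Y_p$, and each term has its own independent standard complex Gaussians $w_i$. Let $D'$ be the other member of $\{X_p,Y_p\}$.

*Step 3: a hexagon of resonances.* Fix rationally independent $\mu_1,\mu_2$ and put $\mu_3=-\mu_1-\mu_2$. Identify $\mathbb Z\mu_1+\mathbb Z\mu_2$ with the triangular lattice whose nearest-neighbor steps are $\pm\mu_1,\pm\mu_2,\pm\mu_3$. For a term (8), let $v_0,\dots,v_N=v_0$ be the closed walk with steps

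$$
\mu_1,\ -\mu_3,\ \mu_2,\ -\mu_1,\ \mu_3,\ -\mu_2,
$$

repeated $k,l,k,l,k,l$ times respectively. Indices are taken modulo $N$.

The walk is the boundary of an equiangular hexagon. A chord along a lattice line, other than a side, has length at least $\min(k,l)+1\ge2$. Hence two of the $v_i$ are nearest neighbors only if they are consecutive.

Put $\hat z_i=z_j$ if $v_i-v_{i-1}=\mu_j$, and $\hat z_i=\bar z_j$ if $v_i-v_{i-1}=-\mu_j$. Set $y_i=w_{i-1}\hat z_i\bar w_i$. Then $y_1\cdots y_N$ is the amplitude in (8).

Give each term an offset $\chi$, choosing the offsets and $\mu_1,\mu_2$ to be rationally independent. Let $A=\sum_p(X_p+Y_p)$. Put $B_N=A$, and $B_i=D$ for $1\le i<N$. For parameters $b_i>0$ and $f_i\in\mathbb R$, consider

$$
\Omega^{2/3}\Big[\sum_{j=1}^3\big(z_j,\ \Omega\mu_j+\tfrac\delta3,\ A\big)+\sum_{\text{terms}}\sum_{i=1}^N\big(w_i,\ \Omega(\chi+v_i)+f_i,\ b_iB_i\big)\Big]. \tag{9}
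$$

All the amplitudes in (9) are independent Gaussians.

Two fast frequencies in (9) cancel only for conjugate halves of one tone, so Lemma 4 applies. In a resonant triple the offsets must cancel, which leaves two cases. Three $z$-tones commute and contribute nothing. Otherwise the triple contains one $z$-tone and two $w$-tones at neighboring, hence consecutive, points of one hexagon. By (5), the limit of (9) is therefore

$$
\sum_{\text{terms}}\sum_{i=1}^N(y_i,\ \nu_i,\ b_{i-1}b_iF_i),\qquad \nu_i=f_{i-1}-f_i\pm\delta/3, \tag{10}
$$

with the minus sign when $\hat z_i$ is a conjugate. The matrices $F_i$ do not depend on the parameters $b$ and $f$. They are nonzero real multiples of

$$
[A,[A,D]]=4(D-D')\quad(i=1,N),\qquad [D,[D,A]]=4D'\quad(1<i<N).
$$

Because $N$ is odd, the products $b_{i-1}b_i$ can be arbitrary positive numbers. The $\nu_i$ can be arbitrary subject to $\sum_i\nu_i=(k-l)\delta$.

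*Step 4: multiplying the amplitudes.* We show that sums (10) approximate sums of terms (8). By Lemma 4 and (5), a tone

$$
\big(yy'y'',\ \nu,\ c'[B,[B,B_0]]\big),\qquad c'\in\mathbb R\setminus\{0\},
$$

can be replaced, with arbitrarily small error, by three tones with amplitudes $y,y',y''$ and frequencies summing to $\nu$. Any other tones present are kept in $H_0$. The three directions can be positive multiples of $\pm B_0,\pm B,\pm B$ with any prescribed signs. To arrange this, choose the last two fast frequencies in (5) rationally independent, with a product of the required sign.

Apply this repeatedly to (8), using

$$
[D',[D',D]]=[D',[D',D+D']]=4D,\qquad [D-D',[D-D',D']]=4(D+D').
$$

Split off the pairs $(y_3,y_4),\dots,(y_{N-2},y_{N-1})$ with $B=D'$. Take $B_0=D$ each time, except for the last pair, where $B_0=D+D'$. Finally split $y_2y_1y_N$ with $B_0=D'$ and $B=D-D'$.

The result has amplitudes $y_i$, directions that are positive multiples of $F_i$, and frequencies summing to $(k-l)\delta$. It is of the form (10), so (9) approximates it for large $\Omega$.

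*Step 5: nonzero linewidth.* Replace each Gaussian amplitude in (9) by $g_j(\kappa t)$. Here the $g_j$ are independent stationary complex Ornstein–Uhlenbeck processes with covariance $e^{-|t|/2}$, and $g_j(0)$ is the original amplitude. The propagators converge as $\kappa\to0$. The processes $x_j(t)=2\operatorname{Re}\big(g_j(\kappa t)e^{i\omega_jt}\big)$, with $\omega_j$ the frequencies in (9), have the stated covariances. ∎

*Proof of Theorem 1.* Put $\eta=\varepsilon/8$ and take the sampled controller of Lemma 2. We store its memory in a succession of banks of modes. Each bank holds the memory briefly and then has a long time to decay to vacuum.

*Step 1: the memory modes.* A *bank* consists of $r$ memory modes and enough further modes to carry a Stinespring dilation of $\Phi$. Lemma 3 gives a pulse sequence $G$ acting on the ports and two banks. If the second bank starts in vacuum, $G$ applies $\Phi$ to the ports and the memory in the first bank, and leaves the new memory in the second. Let $\Theta$ be the total angle of $G$.

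Fix $\gamma>0$ with $2r\gamma(T+1)\le\eta$. Take $K$ banks, labelled $0,\dots,K-1$, and put $P=K\tau$. Number their modes $j=1,2,\dots$. Give mode $j$ the damping rate $\gamma$, the detuning

$$
\Omega_j=(2jn+1)\pi/P,
$$

and the coupling $\lambda\sum_p(\sigma_pa_j^*+\sigma_p^*a_j)$. We shall choose $K$, $\lambda$, a horizon $T'$, the integer $n$, and the noise, in that order.

*Step 2: a switched system.* Let $\Delta=\Theta/\lambda<\tau/4$. The *gate windows* are the intervals

$$
k\tau+\tau/4+[0,\Delta],\qquad k\in\mathbb Z\setminus K\mathbb Z .
$$

The *mirror windows* are their reflections in the origin. All these windows are disjoint.

For $1\le k<K$, let the Hamiltonian $\bar H(t)$ run through the pulses of $G$ at strength $\lambda$ during window $k$, from bank $k-1$ to bank $k$. During the pulse (3), put

$$
R(t)=e^{-i\Omega_jtZ_p/2}Q .
$$

Extend $\bar H$ by $\bar H(t+P)=Z\bar H(t)Z$, with $\bar H=0$ outside the gate windows. Extend $R$ to all windows by (6), with $R=I$ elsewhere. The *switched system* has generator

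$$
\mathcal P_m^{R(t)}-i[\bar H(t),\cdot\,]+\gamma\sum_j\mathcal D[a_j],\qquad \mathcal P_m^R\rho=R^*\mathcal P_m(R\rho R^*)R .
$$

We run it from time $\theta$ to time $\theta+u$, where $u\le T'$. Call $\theta$ *good* if both endpoints lie outside all windows and $[\theta+u-T-2,\theta+u]$ contains no multiple of $P$. For $\theta$ uniform on $[0,2P)$,

$$
\Pr(\theta\text{ is not good})\le4\Delta/\tau+(T+2)/P. \tag{11}
$$

We claim that $K$, $\lambda$ and $T'>P$ can be chosen, independently of $n$, so that (11) is at most $\eta$ and the following hold for good $\theta$.

- **(A)** If the modes start in vacuum and $\eta\le u\le T+1$, the final plant state is within $3\eta$ of $\rho(u)$.
- **(B)** The final plant state is within $3\eta$ of $\mathcal S$ if the modes start in vacuum and $u>T+1$. The same holds if $u=T'$ and the joint initial state satisfies $\sqrt{E_j}\le2q\lambda/\gamma$ for all $j$.

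Let $t_1$ be the later of $\theta$ and the last multiple of $P$ before $\theta+u$. If $t_1=\theta$, all banks are in vacuum at $t_1$. Otherwise, consider bank 0 at time $t_1$, or a later bank just before it is written to. In each earlier period that bank was coupled with total angle at most $2\Theta$. Lemma 1(c) gives, for each of its modes,

$$
\sqrt{E_j}\le\frac{2q\lambda}{\gamma}e^{-\gamma(T'-P)/2}+2\Theta\sum_{i\ge1}e^{-\gamma(iP-2\tau)/2}.
$$

The first term is absent for a vacuum start. Given $K$ and $\lambda$, choose $T'$ so that it is at most $e^{-\gamma P/2}$.

Replacing a bank of mean photon number $E$ by vacuum changes the joint state by at most $4\sqrt E$. Each such replacement therefore costs $O(e^{-\gamma P/2})$.

Suppose the memory lies in its qubit subspace and the next bank is in vacuum. The pulses of $G$ then keep the photon number bounded. By Duhamel's formula, the plant generator and the damping contribute only $O(\Delta)$ during the gate window. The same bound holds in a mirror window. Between windows, damping preserves the qubit subspace.

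There are at most $2K$ windows after $t_1$, and channels are contractions, so the errors add up to

$$
O\big(K(e^{-\gamma K\tau/2}+\Delta)\big), \tag{12}
$$

with a constant independent of $K$, $\lambda$, $n$ and the plant. Within this error, the plant and current memory follow the sampled controller from a blank memory at $t_1$. The channel is $\Phi$ or $\mathcal Z\Phi\mathcal Z$, depending on the period, and the memory qubits are damped at rate $\gamma$.

For good $\theta$, the tick omitted at the start of the period lies before the last $\min(u,T+1)$ units of time. Removing the damping during those units costs at most $2r\gamma(T+1)\le\eta$. If $u\le T+1$, then $t_1=\theta$ and Lemma 2(a) applies. Otherwise Lemma 2(b) applies from time $\theta+u-T-1$.

Choose $K$ and then $\lambda$ so that (11) and (12) are at most $\eta$. This proves the claim.

*Step 3: resonance performs the switching.* In the frame of $R$ and of the detunings, the fixed coupling becomes

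$$
H_R(t)=\lambda\sum_{p,j}\big(e^{i\Omega_jt}R(t)^*\sigma_pR(t)\,a_j^*+\text{h.c.}\big).
$$

Since $e^{i\Omega_jP}=-1$ and $Z\sigma_pZ=-\sigma_p$, we have $H_R(t+P)=ZH_R(t)Z$.

During the pulse (3), $R^*\sigma_pR=e^{-i\Omega_jt}Q^*\sigma_pQ$. The term $(p,j)$ of $H_R$ is then exactly $\bar H$. Every other term oscillates at a frequency $\Omega_{j'}$, or $\Omega_{j'}-\Omega_j$ with $j'\ne j$.

In a mirror window the rotation is reversed, so the frequencies are $\Omega_{j'}$ and $\Omega_{j'}+\Omega_j$. Outside the windows they are $\Omega_{j'}$. Thus the coefficients of $H_R-\bar H$ have integrals $O(1/n)$ over all intervals of length at most $T'$.

*Step 4: the noise modes.* Take the process $\xi$ that Lemma 5 gives for $R$, $T'$ and a small $\eta'$. For each $x_j$, add two modes $a_\pm$ with detunings $\pm\omega_j$, damping rate $\kappa$, and coupling

$$
(a_++a_+^*+a_-+a_-^*)D_j .
$$

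This has the form required by (1), and it completes the linear controller.

The vacuum correlation function of the bracketed operator is $2e^{-\kappa|t|/2}\cos\omega_jt$, which is real and equals the covariance of $x_j$. By Wick's theorem, the Dyson series in these couplings agrees term by term with the averaged series for $\xi$; compare [12], [17]. Both series converge, since their terms of order $2k$ are bounded by $(ct)^{2k}(2k-1)!!/(2k)!$. Tracing out the noise modes is therefore exactly the same as adding the Hamiltonian $\xi(t)$ and averaging over its paths.

Fix $t\ge\varepsilon$, and put $u=\min(t,T')$ and $t_0=t-u$. For every noise path, Lemma 1(c) gives $\sqrt{E_j(t_0)}\le2q\lambda/\gamma$ for all bank modes. These modes are in vacuum if $t_0=0$. By stationarity, (7) applies to $\xi(t_0+\cdot)$, with some uniform phase $\theta$.

For $s\in[0,u]$, pass to the frame of $U(s)$ and $\exp\big(-i(s+\theta)\sum_j\Omega_ja_j^*a_j\big)$. Compare this evolution with the switched system started at time $\theta$ from the same state. Statements (A) and (B) hold for every admissible state, so correlations between that state and $\theta$ do not matter.

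By Lemma 1(b), one truncation level, independent of $n$ and of the noise, changes each evolution by at most $\eta$. For good $\theta$ we have $R(\theta)=R(\theta+u)=I$. By Lemma 1(a) and Step 3, the remaining error, including the return to the original frame, is at most

$$
c\Big(\frac1n+\int_0^u\|U(s)-R(s+\theta)R(\theta)^*\|\,\mathrm ds\Big)+2\|U(u)-R(u+\theta)R(\theta)^*\|.
$$

Here $c$ is independent of $n$, the noise, $t$ and the plant. Choose $n$ large and then $\eta'$ small, so that the expectation of this expression is at most $\eta$.

The claim contributes $3\eta$, truncation $2\eta$, the last comparison $\eta$, and phases that are not good $2\eta$. The sum is $\varepsilon$. Hence $\rho_{\rm lin}(t)$ is within $\varepsilon$ of $\rho(t)$ for $\varepsilon\le t\le T+1$. For later times it is within $\varepsilon$ of the convex set $\mathcal S$, which contains $\rho(t)$. This proves (2).

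*Step 5: the transfer function.* On $|\omega|\le1/\varepsilon$, the bank modes contribute $O(1/n)$ to $\Gamma(i\omega)$. The response of $a_\pm+a_\pm^*$ to the port signal $D_j$ is

$$
\frac{\mp2\omega_j}{(s+\kappa/2)^2+\omega_j^2},
$$

so the two responses cancel. Taking $|\omega_j|>2/\varepsilon$ makes the response to their vacuum inputs $O(\sqrt\kappa)$ on the band. Taking $n$ large enough, and finally $\kappa$ small enough, gives $\|\Gamma(i\omega)\|\le\varepsilon$. ∎

### B. Optimality of Linear Controllers

We now compare linear controllers with strategies that may depend on time and use any amount of memory. A *causal strategy* on $[0,T]$ applies finitely many arbitrary channels, at chosen times, to the ports and a memory of any finite dimension. This includes adaptive measurement, fast pulse sequences and quantum computation within the loop.

Suppose that $e^{t\mathcal P}\rho\to\rho_*$ for every state $\rho$, and let the plant start in $\rho_*$. For a Hermitian cost operator $O$, let $c_T$ be the infimum, over causal strategies, of the time average of $\langle O\rangle$ on $[0,T]$.

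**Theorem 2.** For every plant with two-level ports that relaxes in this sense, and every $O$,

$$
\inf_{\text{linear controllers}}\ \limsup_{t\to\infty}\operatorname{tr}\big(O\rho_{\rm lin}(t)\big)=\lim_{T\to\infty}c_T .
$$

*Proof.* Call the left side $c_{\rm lin}$. On a bounded interval, Lemma 1(b) and the Lie product formula approximate any linear controller by causal strategies. Hence $\limsup_Tc_T\le c_{\rm lin}$.

For the reverse inequality, fix $\eta\in(0,1)$. Choose $T_0>0$ such that $\|e^{T_0\mathcal P}\rho-\rho_*\|_1\le\eta$ for all $\rho$. Take a strategy on $[0,T]$ with average cost at most $c_T+\eta$. Consider the cycle that waits for time $T_0$, runs this strategy, and resets the memory. From any plant state, its average cost is at most

$$
\frac{T_0\|O\|+T(c_T+\eta+\eta\|O\|)}{T_0+T}. \tag{13}
$$

The possible final plant states form a set of diameter at most $2\eta<2$. The cycle is therefore a strict contraction on plant states.

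Implement the cycle with a classical counter modulo $N$ that advances at Poisson rate $\nu=N/(T_0+T)$. Its $i$th jump applies the composition $\Phi_i$ of the operations scheduled in $((i-1)/\nu,i/\nu]$. This is a finite-level controller.

As $N\to\infty$, the jump times converge to their scheduled values. For large $N$, the averaged cycle map is thus still a strict contraction. Its expected cost per cycle, divided by $T_0+T$, exceeds (13) by at most $\eta$.

A stationary state of this closed loop is diagonal in the counter, and its components satisfy

$$
\varrho_i=\nu(\nu-\mathcal P)^{-1}\Phi_i\varrho_{i-1}.
$$

It is determined by a fixed state of the cycle map, and so it is unique. Its cost is the expected cost per cycle divided by $T_0+T$.

A finite-dimensional Lindblad semigroup with exactly one stationary state converges to that state [18]. The loop therefore forgets its initial state, and Theorem 1 shows that $c_{\rm lin}$ is at most (13) plus $\eta$. Letting $T\to\infty$ and then $\eta\to0$ gives $c_{\rm lin}\le\liminf_Tc_T$. ∎

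## IV. Illustrative Example

Consider $q$ atoms that decay into inaccessible fields, so that

$$
\mathcal P=\gamma_0\sum_p\mathcal D[\sigma_p],\qquad \gamma_0>0,\qquad \|\mathcal P\|_\diamond\le2q\gamma_0 .
$$

Let $\psi$ be any state of the atoms, for example a GHZ state. Take the memoryless target $\mathcal C\rho=k(\psi\operatorname{tr}\rho-\rho)$ with $k>0$. Differences of states evolve by $e^{-kt}e^{t\mathcal P}$, so $d(T)\le2e^{-kT}$. The stationary state satisfies $\rho_\infty-\psi=\mathcal P\rho_\infty/k$. Theorem 1 gives a linear controller with

$$
\limsup_{t\to\infty}\|\rho_{\rm lin}(t)-\psi\|_1\le\varepsilon+2e^{-kT}+2q\gamma_0/k .
$$

Damped cavities with fixed single-atom couplings and one constant drive can thus hold the atoms arbitrarily close to any entangled state.

The target may also have memory. For $q=1$, let $\mathfrak c$ be a two-level fluctuator that shifts the atomic frequency by $\pm v$ and flips at rate $k<v$, starting with equal populations. The atomic coherence is multiplied by

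$$
e^{-(\gamma_0/2+k)t}\Big(\cos\omega t+\frac k\omega\sin\omega t\Big),\qquad\omega=\sqrt{v^2-k^2}.
$$

This factor has zeros, which Gaussian pure dephasing cannot produce. The excited population decays at rate $\gamma_0$, so $d(T)\le4e^{-\gamma_0T/2}$. By Theorem 1, a Gaussian environment coupled through $X_1$ and $Y_1$ approximates this behavior to any accuracy, uniformly for $t\ge\varepsilon$.

## V. Conclusion

In the two-time-scale reduction of [2], a general linear quantum system gains only a static Bogoliubov component. With several time scales and two-level ports in the loop, its limits include every finite-level Markovian controller. With a constant drive and after a short initial layer, the approximation holds for all time whenever the target loop forgets its initial state. For relaxing plants with such ports, it follows that linear time-invariant controllers approach the optimal long-run cost over all causal strategies.

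Any long-run advantage of nonlinear or time-varying control for these plants must therefore come from limits on resources such as order, coupling strength or bandwidth. Useful bounds on these resources, and the extension to ports with more than two levels, remain open.
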